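# Minimax Collaborative Ranking With Arbitrarily Many Items

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Collaborative ranking gives each item its own latent factor, so the model grows with the catalog. For the ψ-ranker of Dai, Shen, Wang, and Qu, the known regret bound is of order $\{(\gamma/N)\log(N/\gamma)\}^{1/(2-\kappa)}$, with $N$ queries, $\gamma$ parameters, and variance exponent $\kappa$. It is informative only if queries outnumber items. In this article, we remove this restriction and determine the minimax regret, up to powers of $\log N$, jointly in all dimensions of the model. When the responses to $T$ items are conditionally independent, the rate is $\min\{(\gamma/N)^{1/(2-\kappa)},(\gamma/(NT))^{1/2}\}+d/N$, where $d$ counts only the features and the query levels. When the responses are arbitrarily dependent, the rate is a sum of three terms, one for each of the main, user, and item effects, and it again vanishes uniformly in $T$. The same ψ-ranker attains both rates, without a moment condition. Finally, we give examples in which the rate is nearly $d/N$ although the number of parameters far exceeds $N$.

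**KEYWORDS:** Bipartite ranking; Dependent responses; Latent factor models; Minimax rates; Recommender systems.

## 1. Introduction

A recommender system often has to order a large catalog after seeing a moderate number of queries. Latent factor models share information across queries, but each new item brings new parameters. It is therefore natural to ask whether accurate ranking needs more queries as the catalog grows.

Dai et al. (2021) proposed the ψ-ranker for this task. With $T$ items, $p$ features, $n$ query levels, and $K$ latent dimensions, their model has $\gamma=p+(T+n)K$ parameters. Their Theorem 1 bounds the pairwise regret by $\{(\gamma/N)\log(N/\gamma)\}^{1/(2-\kappa)}$. It assumes a fourth moment, a variance condition, conditionally independent and identically distributed items, and $N\gtrsim\gamma$. In particular, it guarantees consistency only when $N\gg TK$.

In the literature, the size of the item list has been studied in several other settings. Clémençon, Lugosi, and Vayatis (2008) obtained fast rates for a single list, and Chen, Liu, and Ma (2010) separated the sampling of queries from that of documents. Tewari and Chaudhuri (2015) proved bounds nearly free of the list length for Lipschitz losses, with one coefficient vector common to all items. Fotakis et al. (2022) learned item-specific linear scores pair by pair, with sample size logarithmic in the number of items, under Gaussian features and bounded noise. Nearly optimal rates for low-rank ranking are available when the choice model is known (Park et al. 2015; Negahban et al. 2018). In multitask learning with independent samples for each task, the cost of a shared representation is spread over the tasks (Maurer, Pontil, and Romera-Paredes 2016). Recently, Hanneke, Wang, and Xu (2026) removed the logarithm from the classification rate under Tsybakov's condition. An analogous refinement here would still need $N\gg\gamma$. To our knowledge, the minimax rate for the model of Dai et al. has not been determined.

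In this article, we prove two upper bounds for the ψ-ranker and match each by a lower bound, up to logarithms. Both hold under weaker assumptions than the earlier theorem, and neither is ever of larger order. For independent responses, $N\gg p+n$ is necessary and sufficient for uniform consistency, whatever $T$ and $K$ are. For dependent responses, which the earlier theorem excludes, we identify a different rate that can be slower by a power of $N$.

Two observations drive the proofs. First, the variance due to independent responses can be approximated by a nonnegative average over item pairs, with an error controlled by the regret itself. A single pair involves only $O(p+n)$ parameters. Second, at resolution $u$, the loss class is no more complex than that of a catalog of about $u^{-2}$ items.

Section 2 describes the loss and the estimator. Section 3 states the bounds, Section 4 gives examples, and Section 5 discusses what remains open. Proofs are collected in the supplementary materials below.

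## 2. Method

We observe independent records $R_i=(X_i,Y_i)$, $i=1,\ldots,N$, which need not be identically distributed. Here $X_i=(\mathbf Q_i,\mathbf Z_{i1},\ldots,\mathbf Z_{iT})$ consists of a query $\mathbf Q_i\in\prod_{g=1}^G\{1,\ldots,n_g\}$ and features $\mathbf Z_{it}\in\mathbb R^p$, and $Y_i\in\{0,1\}^T$ holds the responses. We take $T\ge2$ and $n_g\ge2$. Let $\eta_{it}=\Pr(Y_{it}=1\mid X_i)$. We treat the index $i$ as part of the record and usually suppress it. Write $P_Nh=N^{-1}\sum_ih(R_i)$ and $Ph=EP_Nh$.

### 2.1. Ranking Loss Functions

For scores $f_t=f_t(X)$, the pairwise loss and its surrogate are

$$
L(f)=\frac1{T^2}\sum_{t,s}Y_t(1-Y_s)I(f_t\le f_s),\qquad
L_\psi(f)=\frac1{T^2}\sum_{t,s}Y_t(1-Y_s)\psi(f_t-f_s),
$$

where $\psi(u)=\min\{1,(1-u/\theta)_+\}$ and $\theta>0$. Thus $0\le L\le L_\psi\le1$, and $L_\psi(uf)\downarrow L(f)$ as $u\to\infty$. A Bayes ranker $f^\star$ minimizes $E(L(f)\mid X)$ almost surely. Put $\Lambda_f=L(f)-L(f^\star)$ and $\mathrm{Reg}(f)=P\Lambda_f$.

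Let $r^f_t$ be the rank of item $t$ under $f$, with rank 1 at the top and ties resolved in favor of the smaller index. Write $r^\star=r^{f^\star}$. The set of discordant pairs is $\mathcal I_f=\{(t,s):r^\star_t<r^\star_s,\ r^f_t>r^f_s\}$. The next lemma is a form of the known equivalence between the pairwise and sum losses (Ailon 2014).

**Lemma 1 (Decomposition).** A ranker is Bayes if and only if, almost surely, it lists the $\eta_t$ in nonincreasing order and the term $\tau_f$ below vanishes. Moreover, $\Lambda_f=\Gamma_f+\nu_f+\tau_f$, where

$$
\Gamma_f=\frac1{T^2}\sum_t\eta_t(r^f_t-r_t^\star)=\frac1{T^2}\sum_{(t,s)\in\mathcal I_f}|\eta_t-\eta_s|,
$$

$$
\nu_f=\frac1{T^2}\sum_t(Y_t-\eta_t)(r^f_t-r^\star_t),\qquad
\tau_f=\frac1{T^2}\sum_{t<s}Y_t(1-Y_s)I(f_t=f_s).
$$

In particular, $\mathrm{Reg}(f)=P\Gamma_f+P\tau_f$.

### 2.2. Collaborative Ranking Function

The class $\mathcal F$ of Dai et al. (2021) consists of the scores

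$$
f_t(X)=\boldsymbol\beta'\mathbf Z_t+\sum_{g=1}^G\mathbf b_t'\mathbf a^g_{Q_g},\qquad
\boldsymbol\beta\in\mathbb R^p,\quad \mathbf b_t,\mathbf a^g_j\in\mathbb R^K.
$$

Let $n=\sum_gn_g$. The matrix $(\mathbf b_t'\mathbf a_j^g)$ is $T\times n$, so we may assume $1\le K\le\min(n,T)$. Define

$$
\gamma=p+(T+n)K,\qquad d=p+n,
$$

and note that $\gamma/T\le2d$.

### 2.3. The ψ-Ranker

Given $\lambda\ge0$ and a finite regularizer $J\ge0$, let $\widehat f$ minimize $P_NL_\psi(f)+\lambda J(f)$ over $\mathcal F$, exactly or to within $1/N$. The cost of regularization is

$$
A_\lambda=\inf_{u>0}\{PL_\psi(uf^\star)-PL(f^\star)+\lambda J(uf^\star)\}.
$$

It decreases to $A_0=0$ as $\lambda\downarrow0$. If $f^\star$ also minimizes the ψ-risk, then $A_\lambda\le\lambda J(f^\star)$.

## 3. Theory

This section gives upper and lower bounds for $\mathrm{Reg}(\widehat f)$. The letters $C$ and $c$ denote positive universal constants. We use the following assumptions.

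**Assumption A (Correct specification).** The class $\mathcal F$ contains a Bayes ranker $f^\star$.

**Assumption B (Conditional variance).** For some $c_1>0$ and $\kappa\in[0,1]$, every $f\in\mathcal F$ satisfies $P\,\mathrm{var}(\Lambda_f\mid X)\le c_1\mathrm{Reg}(f)^\kappa$.

**Assumption C (Independent responses).** Given $X$, the responses $Y_1,\ldots,Y_T$ are independent.

Assumption B always holds with $\kappa=0$ and $c_1=1$. All three assumptions follow from those of Dai et al. (2021). Their sampling model implies Assumption C. Their bound involves $J(f^\star)$, and so takes the minimizer $f^\star$ of the ψ-risk to lie in $\mathcal F$. Since $L_\psi(uf)\downarrow L(f)$, this gives Assumption A and $L_\psi(f^\star)=L(f^\star)$ almost surely.

Their variance condition bounds the average variance of $L_\psi(f)-L_\psi(f^\star)$ by $c_0\epsilon^{\kappa_0}$ whenever the ψ-regret is at most $\epsilon\le\epsilon_0$. If $\mathrm{Reg}(f)<\epsilon_0$, apply it to $uf$ and let $u\to\infty$. Otherwise, bound the variance by 1. This gives Assumption B with $\kappa=\min(1,\kappa_0)$ and $c_1=\max(c_0,1/\epsilon_0)$.

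To state the rates, set

$$
\langle u\rangle=u\log(e+1/u),\quad \langle0\rangle=0,\qquad
\phi(u,w)=\min\{u^{1/(2-\kappa)},\,w^{1/2}\}.
$$

**Theorem 1 (Independent responses).** Under Assumptions A–C, let

$$
\epsilon_{\rm ind}=\phi\Big(\Big\langle\frac{c_1\gamma}N\Big\rangle,\frac{\gamma}{NT}\Big)+\Big\langle\frac dN\Big\rangle .
$$

For every $x\ge1$, with probability at least $1-5e^{-x}$,

$$
\mathrm{Reg}(\widehat f)\le C\Big\{\epsilon_{\rm ind}+A_\lambda+\phi\Big(\frac{c_1x}N,\frac x{NT}\Big)+\frac xN\Big\}.
$$

**Theorem 2 (Arbitrary dependence).** Under Assumptions A and B with $c_1\ge1$, let $\ell=\log^3(eN)$ and

$$
\epsilon_{\rm dep}=\phi\Big(\Big\langle\frac{c_1p}N\Big\rangle,\frac{p\ell}N\Big)
+\phi\Big(\Big\langle\frac{c_1nK}N\Big\rangle,\frac{n\ell}N\Big)
+\phi\Big(\Big\langle\frac{c_1TK}N\Big\rangle,\frac{K\ell}N\Big).
$$

For every $x\ge1$, with probability at least $1-2e^{-x}$,

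$$
\mathrm{Reg}(\widehat f)\le C\Big\{\epsilon_{\rm dep}+A_\lambda+\phi\Big(\frac{c_1x}N,\frac xN\Big)\Big\}.
$$

Keeping only the first argument of each $\phi$, either theorem recovers the rate of Dai et al. (2021) for fixed $c_1$. The second arguments give bounds that do not grow with $T$. In particular, the $TK$ item parameters contribute at most $(K\ell/N)^{1/2}$, under any dependence.

Both rates are sharp. Let $\mathcal P_{\rm dep}$ be the set of laws of identically distributed records satisfying Assumptions A and B. Let $\mathcal P_{\rm ind}$ be the subset that also satisfies Assumption C. Define $\underline\epsilon_{\rm ind}$ and $\underline\epsilon_{\rm dep}$ from the rates above by replacing $\langle u\rangle$ with $u$ and $\ell$ with 1.

**Theorem 3 (Lower bounds).** For all $N,T,p,K,n_1,\ldots,n_G,\kappa$, and $c_1$,

$$
\inf_{\widetilde f}\sup_{\mathcal P_{\rm ind}}E\,\mathrm{Reg}(\widetilde f)\ge c\min(1,\underline\epsilon_{\rm ind}),\qquad
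\inf_{\widetilde f}\sup_{\mathcal P_{\rm dep}}E\,\mathrm{Reg}(\widetilde f)\ge c\min(1,\underline\epsilon_{\rm dep}).
$$

The infima are over all estimators, including those with values outside $\mathcal F$.

Integrating the tails in Theorems 1 and 2 shows that the ψ-ranker is minimax optimal within factors $\log(eN)$ and $\log^{3/2}(eN)$, respectively, whenever $A_\lambda$ is at most the rate. This includes $\lambda=0$, which requires no knowledge of $\kappa$, $c_1$, or the dependence. Theorem 1 is sharp up to a constant when

$$
\langle d/N\rangle\le(\gamma/(NT))^{1/2}\le(c_1\gamma/N)^{1/(2-\kappa)}.
$$

The laws used in Theorem 3 have bounded features. Their items are not identically distributed, as is natural in a model with item effects.

Dai et al. also consider the sum loss, the discounted cumulative error (DCE), and the mean average error (MAE). Let $Y_{(k)}$ be the response at rank $k$, and let $S_k=\sum_{j\le k}Y_{(j)}$. These losses are, in order,

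$$
\frac1{T^2}\sum_kkY_{(k)},\qquad 1-\frac1T\sum_k\frac{Y_{(k)}}{\log_2(1+k)},\qquad 1-\frac1T\sum_k\frac{Y_{(k)}S_k}k .
$$

**Corollary 1.** Under Assumptions A–C with $A_\lambda=O(\epsilon_{\rm ind})$, the regret of $\widehat f$ is $O_p(\epsilon_{\rm ind})$ for the sum loss, and $O_p(\min\{T\epsilon_{\rm ind},\epsilon_{\rm ind}^{1/2}\})$ for DCE and MAE.

Hence all four regrets vanish when $N\gg p+n$. The earlier corollary for DCE and MAE needs $N\gg T\gamma\ge T^2K$. We do not claim that these two rates are optimal.

## 4. Examples

Throughout this section, $A_\lambda$ is taken to be no larger than the stated rate.

### 4.1. The Cost of Dependence

Let $c_1=\kappa=1$, $T=N$, $p\le n\asymp N^{1/2}$, and $K\asymp N^{1/6}$. Then $\gamma\gg N$, so the earlier theorem does not apply. A uniform deviation bound for each pair gives $(d/N)^{1/2}\asymp N^{-1/4}$. The minimax rate is $N^{-1/3}$, up to a logarithm, under arbitrary dependence. It is $N^{-5/12}$ under independence.

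### 4.2. Well-Spread Preferences

Suppose that Assumptions A and C hold and that $|\eta_t-\eta_s|\ge h|r_t^\star-r_s^\star|/T$ for a constant $h\in(0,1]$. By (S.2) and (S.3) below, Assumption B holds with $\kappa=1$ and $c_1=4/(hT)$. Theorem 1 gives the rate $\langle d/N\rangle$ in place of $\langle\gamma/N\rangle$, so both $T$ and $K$ disappear.

A similar conclusion holds under a bounded density condition of the kind used by Clémençon, Lugosi, and Vayatis (2008), without Assumption B.

**Corollary 2.** Let Assumption A hold. Suppose that, given $\mathbf Q$, the pairs $(\mathbf Z_t,Y_t)$ are independent and each $\eta_t$ has a density bounded by a constant $c_2$. Then

$$
\mathrm{Reg}(\widehat f)=O_p\Big(\Big\langle\frac dN\Big\rangle+\Big\langle\frac\gamma{NT^2}\Big\rangle^{2/3}\Big).
$$

This bound improves as items are added, and is of order $\langle d/N\rangle$ once $T\ge(N/d)^{1/2}$.

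## 5. Discussion

The number of parameters overstates the difficulty of collaborative ranking for large catalogs. For fixed dimensions and fixed $c_1$, Theorem 3 shows that the exponent $1/(2-\kappa)$ of Dai et al. (2021) cannot be improved. For growing dimensions, Theorems 1–3 give the correct dependence on each of them, up to logarithms. The exact logarithmic factors remain open. Like the earlier theorem, our results concern a global minimizer of a nonconvex objective, and do not show that blockwise descent finds one.

## Supplementary Materials

As usual, we suppress questions of measurability of suprema. The function $\langle\cdot\rangle$ is increasing, concave, and subadditive. The *entropy* $H(u)$ of a class is the logarithm of its $u$-covering number in $L_2(\mu)$, maximized over finitely supported probability measures $\mu$.

Besides symmetrization, contraction, Dudley's entropy integral, and the Efron–Stein inequality (Boucheron, Lugosi, and Massart 2013), we use three published results.

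* **(F1)** Any $k\ge D$ polynomials of degree at most two in $D$ real variables take at most $(16ek/D)^D$ sign vectors in $\{-1,0,1\}^k$ (Warren 1968; Goldberg and Jerrum 1995).
* **(F2)** A class of indicators of VC dimension at most $D$, where $D\ge1$, has $H(u)\le CD\log(e/u)$ for $0<u\le1$ (Haussler 1995).
* **(F3)** For $M$ independent observations and functions with $|h|\le1$ and $Ph^2\le s$, the supremum $U=\sup_h|(P_M-P)h|$ satisfies $U\le2EU+C(sx/M)^{1/2}+Cx/M$ with probability at least $1-e^{-x}$ (Talagrand's inequality; Massart 2000).

### S.1. Proof of Lemma 1

With $S=\sum_tY_t$, counting pairs gives

$$
L(f)=T^{-2}\Big\{\sum_tY_tr_t^f-S(S+1)/2\Big\}+\tau_f .
$$

The characterization of Bayes rankers follows from the rearrangement inequality, and the decomposition follows by subtraction. Each $(t,s)\in\mathcal I_f$ contributes $1$ to $r_t^f-r_t^\star$ and $-1$ to $r_s^f-r_s^\star$. Hence, for any real numbers $y_t$,

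$$
\sum_ty_t(r_t^f-r_t^\star)=\sum_{(t,s)\in\mathcal I_f}(y_t-y_s).\tag{S.1}
$$

Taking $y=\eta$ gives the second form of $\Gamma_f$. ∎

### S.2. Auxiliary Lemmas

The first lemma adapts standard localization (Giné and Koltchinskii 2006; Massart and Nédélec 2006).

**Lemma 2 (Localization).** Consider $M$ independent observations and functions $|h_f|\le1$ with

$$
H(u)\le(D+D'u^{-2})\log(e/u),\qquad 0<u\le1,
$$

where $D,D'\in\{0\}\cup[1,\infty)$ are not both zero. Suppose $Ph_f^2\le v\rho_f^\kappa+\rho_f$ for some numbers $v,\rho_f\ge0$. For $x\ge1$, put $b=\{D'\log^3(eM)/M\}^{1/2}$ and

$$
\Delta=\phi\Big(\Big\langle\frac{vD}M\Big\rangle,\frac DM\Big)+\Big\langle\frac DM\Big\rangle+b+\phi\Big(\frac{vx}M,\frac xM\Big)+\frac xM .
$$

For each $\delta\in(0,1)$ there is a constant $C_\delta$ such that, with probability at least $1-e^{-x}$, all $f$ satisfy $|(P_M-P)h_f|\le\delta\rho_f+C_\delta\Delta$.

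*Proof.* We may assume $\Delta\le1$. Take a subclass on which $Ph^2\le s\le1$. Let $\mathcal R$ be its expected absolute Rademacher supremum, and let $\widehat s=\sup P_Mh^2$. Dudley's integral, truncated below at $(D'/M)^{1/2}$, gives

$$
\mathcal R\le C\{E(D\langle\widehat s\rangle/M)^{1/2}+b\}.
$$

Symmetrization and contraction give $E\widehat s\le s+8\mathcal R$. Apply Jensen's inequality and $\langle s+8\mathcal R\rangle\le(s+8\mathcal R)\log(e+1/s)$, and solve for $\mathcal R$:

$$
\mathcal R\le C\{(D\langle s\rangle/M)^{1/2}+D\log(e+1/s)/M+b\}.
$$

Set $s_j=\min\{1,v(2^j\Delta)^\kappa+2^j\Delta\}$, so that $\Delta\le s_j\le2^js_0$. Since $\Delta\ge D/M$,

$$
D\log(e+1/\Delta)/M\le\langle D/M\rangle\le\Delta .
$$

We claim that $D\langle s_0\rangle/M\le2\Delta^2$. This is clear if $\Delta^2\ge D/M$. Otherwise $\langle vD/M\rangle\le\Delta^{2-\kappa}\le\Delta$, so $vD/M\le\Delta$ and

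$$
\frac{D\langle s_0\rangle}M\le(v\Delta^\kappa+\Delta)\frac DM\log(e+1/\Delta)\le\Delta^\kappa\Big\langle\frac{vD}M\Big\rangle+\Delta^2\le2\Delta^2 .
$$

The same two cases, with $x$ in place of $D$ and no logarithm, give $s_0x/M\le2\Delta^2$.

Apply (F3) to $\{f:\rho_f\le2^j\Delta\}$ with $x+j$ in place of $x$. With probability at least $1-e^{-x}$, for every $j\ge1$ the supremum over this subclass is at most

$$
C(j+1)2^{j/2}\Delta\le\delta2^{j-1}\Delta+C_\delta\Delta .
$$

For a given $f$, the least $j\ge1$ with $\rho_f\le2^j\Delta$ has $2^{j-1}\Delta\le\rho_f+\Delta$. ∎

Call $\chi^f_{ts}\in\{0,1\}$ a *pair indicator* if it is a fixed function of $(R,t,s)$ and $\mathrm{sign}(f_t-f_s)$. Part (i) below counts sign patterns as in Srebro, Alon, and Jaakkola (2004). Part (ii) applies Maurey's sampling argument (Pisier 1981) to the items.

**Lemma 3 (Entropy).** Let $0<u\le1$ and $\gamma_m=p+(m+n)\min(K,m)$.

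(i) If $t,s$ range over a fixed set of at most $m$ items, the class of functions $(R,t,s)\mapsto\chi^f_{ts}$, $f\in\mathcal F$, has $H(u)\le C\gamma_m\log(e/u)$.

(ii) The class $\{\Lambda_f:f\in\mathcal F\}$ has

$$
H(u)\le C\{p+n\min(K,u^{-2})+K\min(T,u^{-2})\}\log(e/u).
$$

*Proof.* (i) On these items, the matrix $(\mathbf b_t'\mathbf a_j^g)$ has rank at most $\min(K,m)$. After refactoring it, each $f_t-f_s$ is a polynomial of degree at most two in $\gamma_m$ parameters. Since $2^9>144e$, (F1) bounds the VC dimension by $9\gamma_m$. Now use (F2).

Entropy does not increase when a class is multiplied by a fixed function bounded by one, or shifted by a fixed function. By Jensen's inequality, it also does not increase when some arguments are averaged out under a fixed distribution. We use these facts freely.

(ii) The loss $L(f)$ is the mean of $Y_t(1-Y_s)I(f_t\le f_s)$ over a uniform pair $(t,s)$. Fix $\mu$ and a finite family of losses with mutual distances exceeding $u$. Draw $k=\lceil32/u^2\rceil$ independent uniform pairs, and let $\widetilde L(f)$ be the mean over those pairs. Then $E\|L(f)-\widetilde L(f)\|^2_{L_2(\mu)}\le u^2/32$.

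By Markov's inequality, each member of the family is within $u/4$ of its approximation with probability at least $1/2$. Hence some draw achieves this for at least half of the family. The approximations of those members have mutual distances exceeding $u/2$, and they involve at most $m=\min(T,2k)$ items. By (i), the logarithm of their number is at most $C\gamma_m\log(e/u)$. This bounds the packing number, and therefore the covering number. ∎

**Lemma 4 (Pair averages).** Let $B_f=T^{-2}\sum_{t<s}\omega_{ts}\chi^f_{ts}$, where the weights $\omega_{ts}(R)\in[0,1]$ do not depend on $f$. For $x\ge1$, with probability at least $1-e^{-x}$, all $f\in\mathcal F$ satisfy

$$
|(P_N-P)B_f|\le\tfrac12PB_f+a,\qquad a=C\{\langle d/N\rangle+x/N\}.
$$

*Proof.* Fix a pair and let $h_f=\omega_{ts}\chi^f_{ts}$. Then $Ph_f^2\le Ph_f$. Since $\gamma_2\le6d$, Lemma 2 applies with $v=D'=0$, $D=Cd$, and $\rho_f=Ph_f$. Thus, for a universal $C_0$, the variable

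$$
U_{ts}=N\Big[C_0^{-1}\sup_f\big\{|(P_N-P)h_f|-\tfrac12Ph_f\big\}-\langle d/N\rangle\Big]_+
$$

satisfies $\Pr(U_{ts}>y)\le e^{-y}$ for all $y\ge1$. Consequently $E\exp(U_{ts}/2)\le3$. By convexity, the average $\bar U$ over all pairs satisfies the same bound, whatever their dependence. Hence $\bar U\le2x+2\log3$ with probability at least $1-e^{-x}$. Summing over pairs proves the lemma. ∎

We next turn to the variance. Put $w_t=\eta_t(1-\eta_t)$ and

$$
W_f=T^{-3}\sum_tw_t(r^f_t-r^\star_t)^2 .
$$

Under Assumption C, $\mathrm{var}(\nu_f\mid X)=W_f/T$. Taking $y=r^\star$ in (S.1) gives the identity $\sum_t(r_t^f-r_t^\star)^2=2\sum_{\mathcal I_f}(r_s^\star-r_t^\star)$ of Durbin and Stuart (1951). Therefore

$$
W_f\le\frac1{2T^3}\sum_{(t,s)\in\mathcal I_f}(r_s^\star-r_t^\star).\tag{S.2}
$$

Theorem 1 needs a weighted, two-sided version of this identity.

**Lemma 5 (Variance as a pair average).** There is a pair average $\widetilde W_f$ of the form in Lemma 4, depending on the record only through $X$, such that $|W_f-\widetilde W_f|\le4\Gamma_f$.

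*Proof.* Fix $X$, relabel the items so that $r_t^\star=t$, and write $r=r^f$. Define

$$
\widetilde W_f=\frac1{T^2}\sum_{(t,s)\in\mathcal I_f}\frac2T\sum_{k=t}^{s-1}w_k .
$$

The weights lie in $[0,1/2]$ and do not depend on $f$, and discordance is a pair indicator.

Let $\mathcal C_t$ be the set of integers $k$ for which $k+1/2$ lies between $t$ and $r_t$. Put $m_{tk}=|r_t-k-1/2|\,I(k\in\mathcal C_t)$. Then

$$
\sum_km_{tk}=\tfrac12(r_t-t)^2,\qquad
\sum_tm_{tk}=\sum_{t\le k}(r_t-t)=\#\{(t,s)\in\mathcal I_f:t\le k<s\}.
$$

The first equality sums an arithmetic progression. The second holds because equally many items cross $k+1/2$ in each direction. The third is (S.1) with $y_t=I(t\le k)$. It follows that

$$
W_f-\widetilde W_f=\frac2{T^3}\sum_{t,k}(w_t-w_k)m_{tk},\qquad
\Gamma_f=\frac1{T^2}\sum_{t,j}(\eta_j-\eta_{j+1})m_{tj}.
$$

Since $|w_t-w_k|\le|\eta_t-\eta_k|$ and $m_{tk}\le T$,

$$
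|W_f-\widetilde W_f|\le\frac2{T^2}\sum_t\sum_{k\in\mathcal C_t}|\eta_t-\eta_k|.
$$

Expand the inner sum into consecutive gaps $\eta_j-\eta_{j+1}$, $j\in\mathcal C_t$. Gap $j$ occurs $r_t-1-j$ times if $r_t>t$, and $j-r_t+1$ times if $r_t<t$. Both counts are at most $2m_{tj}$, which gives the bound. ∎

Two further bounds will be used. First, suppose the items form groups of size at most $T/m$, and the responses of different groups are independent given $X$. Deleting from $\tau_f$ the terms that involve one group lowers it by at most $1/m$. These decrements sum to at most $2\tau_f$. The Efron–Stein inequality gives

$$
\mathrm{var}(\tau_f\mid X)\le2E(\tau_f\mid X)/m.\tag{S.3}
$$

Second, choose $u$ attaining $A_\lambda$ to within $1/N$, and put $h=L_\psi(uf^\star)-L(f^\star)\in[0,1]$. Since $L\le L_\psi$ and $uf^\star\in\mathcal F$,

$$
P_N\Lambda_{\widehat f}\le P_Nh+\lambda J(uf^\star)+1/N .
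$$

Also $E\exp(NP_Nh)\le\exp(2NPh)$. Thus, for $x\ge1$, with probability at least $1-e^{-x}$,

$$
P_N\Lambda_{\widehat f}\le2A_\lambda+4x/N.\tag{S.4}
$$

### S.3. Proof of Theorem 1

Write $\rho_f=\mathrm{Reg}(f)$. Given $X$, the variable $\nu_f$ differs from $\Lambda_f-\tau_f$ by a constant. Assumption B and (S.3) with $m=T$ therefore yield

$$
PW_f\le2Tc_1\rho_f^\kappa+4\rho_f.\tag{S.5}
$$

Apply Lemma 4 to $\Gamma_f$ and to $\widetilde W_f$. Both conclusions hold on an event that is determined by $X_1,\ldots,X_N$ and has probability at least $1-2e^{-x}$. On this event, two uses of Lemma 5 give, for all $f$,

$$
\begin{aligned}
P_NW_f&\le P_N\widetilde W_f+4P_N\Gamma_f\\
&\le\tfrac32PW_f+12P\Gamma_f+5a\\
&\le3Tc_1\rho_f^\kappa+18\rho_f+5a .
\end{aligned}
$$

Condition on covariates in this event. The $NT$ observations $(i,t,Y_{it})$ are now independent, and $P_N\nu_f$ is the empirical mean of

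$$
h_f(i,t,y)=(y-\eta_{it})(r^f_{it}-r^\star_{it})/T .
$$

These functions are centered and bounded by one, and their average second moment is $P_NW_f$. Moreover, $r^f_{it}/T$ is an average of pair indicators over $s$. By Lemma 3(i), the entropy is at most $C\gamma\log(e/u)$.

Apply Lemma 2 with $M=NT$, $D=C\gamma$, $D'=0$, $v=3Tc_1$, and $\delta=1/72$, using $18\rho_f+5a$ in place of $\rho_f$. Since $\gamma/T\le2d$, with conditional probability at least $1-e^{-x}$, all $f$ satisfy

$$
|P_N\nu_f|\le\rho_f/4+C\Delta_1,\qquad
\Delta_1=\epsilon_{\rm ind}+\phi\Big(\frac{c_1x}N,\frac x{NT}\Big)+\frac xN .
$$

Finally, apply Lemma 4 to $\tau_f$. Together with the bound for $\Gamma_f$, it gives $P_N(\Gamma_f+\tau_f)\ge\rho_f/2-2a$. By Lemma 1, with probability at least $1-4e^{-x}$,

$$
P_N\Lambda_f\ge\rho_f/4-C\Delta_1\quad\text{for all }f\in\mathcal F .
$$

Take $f=\widehat f$ and use (S.4). ∎

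### S.4. Proof of Theorem 2

Since $0\le E(\Lambda_f\mid X)\le1$, Assumption B gives $P\Lambda_f^2\le c_1\rho_f^\kappa+\rho_f$, where $\rho_f=\mathrm{Reg}(f)$. Let $(D_j,D_j')$, $j=1,2,3$, be $(p,p)$, $(nK,n)$, and $(TK,K)$. By Lemma 3(ii),

$$
H(u)\le C\sum_j\min(D_j,D_j'u^{-2})\log(e/u).
$$

Let $\mathcal J$ be the set of $j$ for which the minimum in the $j$th term of $\epsilon_{\rm dep}$ is attained by the first argument. Apply Lemma 2 with

$$
M=N,\quad v=c_1,\quad\delta=\tfrac12,\quad D=C\sum_{j\in\mathcal J}D_j,\quad D'=C\sum_{j\notin\mathcal J}D_j' .
$$

Together with (S.4), it gives $\mathrm{Reg}(\widehat f)\le C\{\min(1,\Delta)+A_\lambda\}$, because regrets are at most one. By subadditivity,

$$
\langle c_1D/N\rangle^{1/(2-\kappa)}+(D'\ell/N)^{1/2}\le C\epsilon_{\rm dep}.
$$

As $c_1\ge1$, we also have $\min(1,\langle D/N\rangle)\le\langle c_1D/N\rangle^{1/(2-\kappa)}$ and $\min(1,x/N)\le\phi(c_1x/N,x/N)$. These inequalities control every term of $\min(1,\Delta)$. ∎

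### S.5. Proof of Theorem 3

We use the hypercube method of Assouad (1983), with preference probabilities that are linear in the ranks.

*Step 1 (A family of rankers).* Let $T_0=\lfloor T/2\rfloor\ge T/3$ and $n_0=1+\sum_g(n_g-1)\ge n/2$. Call a triple of positive integers $(V,k,m)$ *admissible* if $k\le m\le T_0$ and either

* (a) $V\le n_0$ and $\min(V,k)\le K$, or
* (b) $Vk\le p$.

Split $\{1,\ldots,T_0\}$ into $m$ nonempty intervals of size at most $T/m$. The *groups* are these intervals, their mirror images under $t\mapsto T+1-t$, and the middle item if $T$ is odd. Assign the $m$ intervals to $k$ classes, at most $2m/k$ to each. Give each mirror image the class of its interval, and give the middle item any class. Let $l(t)$ be the class of item $t$.

For a ranking $r$, let $u_t(r)$ be the average of $\{(T+1)/2-r_s\}/T$ over the items $s$ in the group of $t$. Let $z=u(\mathrm{id})$, and write $\|y\|^2=T^{-1}\sum_ty_t^2$. Then $|z_t|\le1/2$, $z_{T+1-t}=-z_t$, and

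$$
\|z\|\ge T^{-1}\sum_t|z_t|=\lfloor T^2/4\rfloor/T^2\ge2/9 .
$$

There are distinct covariate values $x_1,\ldots,x_V$ such that, for every $\sigma\in\{-1,1\}^{V\times k}$, some $f^\star\in\mathcal F$ has

$$
f^\star_t(x_j)=\sigma_{j,l(t)}z_t .
$$

In case (a), set $\mathbf Z_t=0$. Choose $V$ queries among $(1,\ldots,1)$ and those differing from it in one coordinate. Their vectors $\sum_g\mathbf a^g_{Q_g}$ can be prescribed freely, and the required score matrix has rank at most $\min(V,k)\le K$. In case (b), index $Vk$ coordinate vectors as $\mathbf e_{jl}$. At $x_j$ take $\mathbf Z_t=z_t\mathbf e_{j,l(t)}$, and set $\beta_{jl}=\sigma_{jl}$ and $\mathbf b_t=0$.

The ranking $r^\star$ exchanges some groups with their mirror images, so $u^\star:=u(r^\star)=f^\star$. Every ranking $r$ satisfies

$$
\|u(r)\|\le\|u^\star\|.\tag{S.6}
$$

Indeed, the total sum of squares of the centered ranks is fixed. The within-group sum of squares is smallest when each group occupies consecutive ranks, as it does under $r^\star$.

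*Step 2 (Unseen covariates).* Take $(V,1,1)$ with $V=\max(n_0,p)\ge\max(2,d/3)$, and let $Y_t=I(u_t^\star>0)$. The responses are deterministic and $L(f^\star)=0$, so Assumptions A–C hold.

Give each of $x_2,\ldots,x_V$ probability $\pi=1/\{2\max(N,V)\}$, and give $x_1$ the rest. Draw $\sigma$ uniformly. Each $x_j$, $j\ge2$, is absent from the sample with probability at least $1/2$, and its sign is then still uniform. The losses of any scores under the two signs sum to at least $T_0^2/T^2\ge1/9$. Thus both minimax risks are at least

$$
(V-1)\pi/36\ge c\min(1,d/N).\tag{S.7}
$$

*Step 3 (Noisy responses).* For an admissible triple, put

$$
w=\frac{Vk}{Nm},\qquad \varepsilon=2^{-10}\phi\Big(\frac{c_1Vk}N,w\Big),\qquad \mu=\frac{128\varepsilon^2}w\le1 .
$$

We claim that the minimax risk over $\mathcal P_{\rm dep}$ is at least $c\min(1,\varepsilon)$, and that the same holds over $\mathcal P_{\rm ind}$ if $m=T_0$. If $\varepsilon<w/64$, this follows from (S.7), since $w\le V/N\le d/N$. So assume $\varepsilon\ge w/64$, that is, $\mu\ge2\varepsilon$.

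Let $X$ be uniform on $x_1,\ldots,x_V$. Given $X$, all items in a group share one Bernoulli response, independently across groups, with

$$
\eta_t=\mu/2+\varepsilon u_t^\star\in[\mu/4,3\mu/4].
$$

Ties in $f^\star$ occur only between equal responses, so $f^\star$ is Bayes by Lemma 1. If $m=T_0$, all groups are singletons and Assumption C holds.

For any scores $f$, write $u=u(r^f)$. Then $\Gamma_f=\varepsilon T^{-1}\sum_tu_t^\star(u_t^\star-u_t)$, and (S.6) gives

$$
\tfrac\varepsilon2\|u-u^\star\|^2\le\Gamma_f\le\varepsilon.\tag{S.8}
$$

Independence across groups gives $\mathrm{var}(\nu_f\mid X)\le(\mu/m)\|u-u^\star\|^2$. Combining this with (S.3) and (S.8),

$$
\mathrm{var}(\Lambda_f\mid X)\le\frac{4\mu}m\Big\{\frac{\Gamma_f}\varepsilon+\frac{E(\tau_f\mid X)}\mu\Big\}
\le\frac{8\mu}{m\varepsilon^\kappa}\{E(\Lambda_f\mid X)\}^\kappa .
$$

The last step uses $\mu\ge\varepsilon$ and the fact that both ratios in braces are at most one. The coefficient equals $2^{10}\varepsilon^{2-\kappa}N/(Vk)\le c_1$. Jensen's inequality now gives Assumption B.

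Flipping one entry of $\sigma$ changes at most $4m/k$ Bernoulli laws, at a single covariate value. Each change has Kullback–Leibler divergence at most $16\varepsilon^2/\mu$, by the chi-square bound. The divergence between the two sample laws is therefore at most

$$
\frac NV\cdot\frac{4m}k\cdot\frac{16\varepsilon^2}\mu=\frac12 .
$$

By Pinsker's inequality, under the uniform prior any guess of that entry errs with probability at least $1/4$. Hence the vector $u$ of any estimator satisfies $E\{u_t(x_j)-u^\star_t(x_j)\}^2\ge z_t^2/4$ for all $t$ and $j$. By (S.8), its average regret is at least $\varepsilon\|z\|^2/8\ge\varepsilon/162$. This proves the claim.

*Step 4 (Choice of triples).* Let $k_0=\min(K,T_0)$, $V_0=\min(K,n_0)$, and $k_1=\min(p,T_0)$. Triples involving $p$ are omitted if $p=0$.

For $\mathcal P_{\rm ind}$, use

$$
(\lfloor p/k_1\rfloor,k_1,T_0),\qquad(n_0,k_0,T_0),\qquad(V_0,T_0,T_0).
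$$

Their products $Vk$ are at least $p/2$, $nK/6$, and $TK/6$, so one of them is at least $\gamma/14$. Step 3 and (S.7) give the first bound.

For $\mathcal P_{\rm dep}$, use

$$
(p,1,1),\qquad(n_0,k_0,k_0),\qquad(V_0,T_0,T_0).
$$

The corresponding pairs $(Vk,Vk/m)$ are at least $(p,p)$, $(nK/6,n/2)$, and $(TK/6,K/2)$. Step 3 gives each of the three terms of $\underline\epsilon_{\rm dep}$, and hence the second bound. ∎

### S.6. Proofs of the Corollaries

*Corollary 1.* The sum regret equals $P\Gamma_f\le\mathrm{Reg}(f)$. For $k<T$, let

$$
\delta_k=\sum_{r_t^\star\le k}\eta_t-\sum_{r_t^f\le k}\eta_t\in[0,k],
$$

so that $\sum_k\delta_k=T^2\Gamma_f$. The DCE discounts at ranks $k$ and $k+1$ differ by at most $1/(k+1)$. Summation by parts bounds the conditional DCE regret by $T^{-1}\sum_k\delta_k/(k+1)$.

For MAE, summation by parts gives

$$
\sum_k\frac{Y_{(k)}S_k}k=\sum_{k<T}\frac{S_k(S_k+1)}{2k(k+1)}+\frac{S_T(S_T+1)}{2T}.
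$$

The last term does not depend on the ranking. Under Assumption C, $E\{S_k(S_k+1)/2\mid X\}$ is a symmetric function of the probabilities at the top $k$ ranks, with partial derivatives in $[0,k]$. It is therefore maximized by $r^\star$, and its deficit under $r^f$ is at most $k\delta_k$. So the same bound holds for MAE.

This common bound is at most $T\Gamma_f/2$. Splitting the sum at $k=uT$ also bounds it by $u+\Gamma_f/u$ for every $u>0$, and hence by $2\Gamma_f^{1/2}$. Apply Jensen's inequality and Theorem 1. ∎

*Corollary 2.* Assumption C holds, and $\eta_t$ is a function of $(\mathbf Q,\mathbf Z_t)$. Whether items $t$ and $s$ are discordant depends only on $(\mathbf Q,\mathbf Z_t,\mathbf Z_s)$. Given these variables, the mean of $|r^\star_t-r^\star_s|$ is at most $1+Tc_2|\eta_t-\eta_s|$. With $\iota_f=T^{-2}P|\mathcal I_f|$, (S.2) gives

$$
PW_f\le\iota_f/(2T)+c_2P\Gamma_f/2 .
$$

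Splitting the pairs according to whether $|\eta_t-\eta_s|\le u$ gives $\iota_f\le c_2u+P\Gamma_f/u$ for every $u>0$. Therefore

$$
PW_f\le\{c_2\mathrm{Reg}(f)\}^{1/2}/T+c_2\mathrm{Reg}(f)/2 .
$$

This is (S.5) with $\kappa=1/2$, $c_1=c_2^{1/2}/(2T^2)$, and the coefficient 4 replaced by $c_2/2$. The proof of Theorem 1 uses Assumption B only through (S.5), so it applies with constants depending on $c_2$. ∎
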